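\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\Zt}{\widetilde{Z}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf When are studentized regression slopes asymptotically\\[3pt]
standard normal, and when can they be bootstrapped?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider multivariate linear regression with an intercept, fixed dimensions, and i.i.d.\ errors subject to no moment condition. We determine exactly when the classical $t$ statistic of a slope contrast is asymptotically standard normal, uniformly over linear combinations of the responses. For a fixed design whose empirical distribution converges in the quadratic Mallows metric, this happens in three ways only. The errors are in the generalized domain of attraction of the normal law; or the limiting design variable is normal; or that variable is normal up to sign and the error tails are balanced. The residual bootstrap of the statistic is consistent if and only if one of the first two conditions holds. For i.i.d.\ predictors independent of the errors, we also characterize conditional asymptotic normality with no moment condition on the predictors. Finally, we find all pairs of independent random variables for which $\sqrt n$ times Pearson's correlation is asymptotically standard normal.
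\end{abstract}

\section{Introduction}

Inference about a regression slope usually begins by dividing its estimation error by its standard error. The ratio is then referred to a normal distribution or to a bootstrap distribution. \citet{freedman} justified the residual bootstrap for one response with finite error variance, and \citet{eck} treated several responses under finite fourth moments. These conditions are sufficient. They do not tell us which models the two procedures can actually handle.

For the mean of a sample the answer is known. Student's statistic is asymptotically standard normal exactly when the population is centered and in the normal domain of attraction \citep{ggm}. The multivariate version was proved under symmetry by \citet{gg} and in general by \citet{wangzhou}. Self-normalized sums of independent triangular arrays are treated by \citet{lietal}. The same domain of attraction governs the studentized bootstrap of the mean \citep{hall,sepanski,masonshao}.

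These results do not apply to a slope, because its standard error is not the root sum of squares of the terms in its numerator. The answer is also different. It is classical that a normal predictor gives the slope statistic an exact $t$ distribution under any continuous error law, and \citet{boxwatson} related the robustness of regression tests to the normality of the design. \citet{maller81} proved asymptotic normality of a regression coefficient under normal attraction. \citet{cds} studied correlations under regularly varying tails. \citet{hajek} gave an exact criterion for normality of permutation distributions. The sampling distribution, however, is a mixture of permutation distributions, and a mixture can be normal when its components are not. We know of no earlier necessary and sufficient condition for the sampling distribution of the slope statistic, or for consistency of its bootstrap, under arbitrary error laws.

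This article gives such conditions, for i.i.d.\ errors and fixed dimensions. Theorems~\ref{thm:t} and~\ref{thm:boot} concern fixed designs that converge in the Mallows metric. Theorem~\ref{thm:random} concerns i.i.d.\ predictors independent of the errors, with no moments required of either. The main content is necessity. Besides the two expected sources of normality there is exactly one more, and where it is the only source, the normal approximation is valid and the bootstrap is not.

\section{Studentized slopes in the multivariate linear regression model}

The model is
\begin{equation}\label{model}
Y_i=\alpha+\beta X_i+\eps_i\qquad(i=1,\dots,n),
\end{equation}
where $Y_i\in\R^r$, $X_i\in\R^p$, and $p,r\ge1$ are fixed. The errors are independent copies of a vector $\eps$ that is \emph{full}, meaning that its law is not concentrated on an affine hyperplane. The vectors $a$ for which $a^T\eps$ has finite variance form a subspace. We shift $\eps$ so that $E(a^T\eps)=0$ on this subspace. The intercept absorbs the shift.

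Let $\hat\beta$ be the least squares estimator, with residuals $\hat\eps_i$, and put
$$
S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T,\qquad
\widehat\Sigma=(n-p-1)^{-1}\sum_i\hat\eps_i\hat\eps_i^T .
$$
For unit vectors $a\in\R^r$ and $c\in\R^p$, the $t$ statistic for $a^T\beta c$ is
$$
t_n(a,c)=\frac{\sqrt n\,a^T(\hat\beta-\beta)c}{(a^T\widehat\Sigma a)^{1/2}(c^TS^{-1}c)^{1/2}} .
$$
Undefined statistics are set to zero. We write $\Law$ for a law, $\Nor$ for $N(0,1)$, and $d$ for the L\'evy distance. The results are stated uniformly in $a$. For a single $a$, apply them to the scalar response $a^TY$.

Two conditions on the error tails will appear. Let $\chi(x)=\max\{-1,\min(x,1)\}$ and $q_a(y)=E\chi^2(a^T\eps/y)$. The first is
\begin{equation}\tag{N}
\lim_{y\to\infty}\ \sup_{a}\frac{P(|a^T\eps|>y)}{q_a(y)}=0 .
\end{equation}
By \citet{hahnklass}, (N) says that $\eps$ is in the generalized domain of attraction of the normal law: its centered sums converge to $N(0,I_r)$ after multiplication by suitable nonrandom matrices. Finite variance implies (N). We say that the tails are \emph{balanced} if
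\begin{equation}\tag{B}
\lim_{y\to\infty}\ \sup_{a}\frac{|E\chi^3(a^T\eps/y)|}{q_a(y)}=0 .
\end{equation}
Every symmetric law satisfies (B). If $r=1$ and $P(|\eps|>y)$ is regularly varying with index in $(-2,0]$, then (B) holds whenever $P(\eps>y)\sim P(\eps<-y)$.

\subsection{Fixed design}

Let $d_2$ be the quadratic Mallows metric. In this subsection the $X_i$ are nonrandom and satisfy the following condition.
\begin{itemize}
\item[(D)] The empirical law of $X_1,\dots,X_n$ converges in $d_2$ to the law of a vector $X$ with covariance matrix $\Sigma_X>0$.
\end{itemize}
Almost every i.i.d.\ sequence from a full law with finite variance satisfies (D) \citep[Lemma 8.4]{bickel}. The \emph{design variable} of the contrast $c$ is
$$
\xi=\xi_c=\frac{c^T\Sigma_X^{-1}(X-EX)}{(c^T\Sigma_X^{-1}c)^{1/2}} .
$$
It has mean zero and variance one. We call a vector with finite variance \emph{normal up to sign} if it becomes normal when it is centered and multiplied by one independent fair sign. For $\xi$ this says that $\xi^2$ is chi-squared with one degree of freedom.

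\begin{thm}\label{thm:t}
Assume \eqref{model} and (D), and fix $c$. Then $\sup_a d[\Law\{t_n(a,c)\},\Nor]\to0$ if and only if at least one of the following holds:
\begin{itemize}
\item[a)] $\eps$ satisfies (N);
\item[b)] $\xi_c$ is normal;
\item[c)] $\xi_c$ is normal up to sign and $\eps$ satisfies (B).
\end{itemize}
\end{thm}

We next consider the residual bootstrap of \citet{freedman} and \citet{eck}, applied to $t_n$.

\medskip
\noindent{\bf Algorithm 1.} Studentized residual bootstrap.
\begin{itemize}
\item[Step 1.] Draw $\eps_1^*,\dots,\eps_n^*$ with replacement from $\hat\eps_1,\dots,\hat\eps_n$.
\item[Step 2.] Fit \eqref{model} to $Y_i^*=\hat\alpha+\hat\beta X_i+\eps_i^*$, obtaining $\hat\beta^*$ and $\widehat\Sigma^*$.
\item[Step 3.] Form $t_n^*(a,c)$ by putting $(\hat\beta^*-\hat\beta,\widehat\Sigma^*)$ in place of $(\hat\beta-\beta,\widehat\Sigma)$.
\end{itemize}
The symbols $P^*$, $E^*$ and $\Law^*$ refer to this resampling, given the data.

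\begin{thm}\label{thm:boot}
Assume \eqref{model} and (D), and fix $c$. Then
\begin{equation}\label{cons}
\sup_a E\,d\bigl[\Law^*\{t_n^*(a,c)\},\Law\{t_n(a,c)\}\bigr]\to0
\end{equation}
if and only if $\eps$ satisfies (N) or $\xi_c$ is normal.
\end{thm}

No limit law is assumed in \eqref{cons}. The theorem shows that the bootstrap is consistent only when the limit is normal. Both theorems therefore remain true with the Kolmogorov distance in place of $d$.

\subsection{Random design}

Now let the $X_i$ be independent copies of a full vector $X$, independent of the errors. We drop (D) and locate $X$ by the same convention as $\eps$. For unit vectors $a$ and $b$, let $\hat\rho_n(a,b)$ be the Pearson correlation of the pairs $(a^T\eps_i,b^TX_i)$. When $p=1$ we have $t_n=\sqrt{n-2}\,\hat\rho_n/(1-\hat\rho_n^2)^{1/2}$.

For large $n$ define $A_n(a)$ by $nq_a\{A_n(a)\}=1$, and define $B_n(b)$ in the same way from $X$. Put
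$$
W'=\chi\{a^T\eps/A_n(a)\},\qquad X'=\chi\{b^TX/B_n(b)\},\qquad \zeta=\sqrt n\,W'X',
$$
so that $nE\zeta^2=1$. The joint tail condition is
\begin{equation}\tag{L}
\sup_{a,b}\ nE(\zeta^2;|\zeta|>\delta)\to0\quad\text{for every }\delta>0 .
\end{equation}
We show below that (L) forces both vectors to satisfy (N), and that it holds if one satisfies (N) and the other has finite variance.

\begin{thm}\label{thm:random}
Let $X$ and $\eps$ be independent and full.
\begin{itemize}
\item[a)] $\sup_{a,b}d[\Law\{\sqrt n\,\hat\rho_n(a,b)\},\Nor]\to0$ if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] condition (L);
\item[(ii)] one of $X$ and $\eps$ is normal;
\item[(iii)] one of $X$ and $\eps$ is normal up to sign and the other satisfies (B).
\end{itemize}
\item[b)] $\sup_aE\sup_c d[\Law\{t_n(a,c)\mid X_1,\dots,X_n\},\Nor]\to0$ if and only if (i) holds, or (ii) holds, or $X$ is normal up to sign and $\eps$ satisfies (B).
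\end{itemize}
\end{thm}

With $p=r=1$, part a) lists all pairs of independent nondegenerate variables for which the usual correlation test has its nominal limit law. All three theorems concern the laws of individual contrasts. They do not characterize the joint law of the studentized coefficient matrix, and they do not cover heteroskedastic errors.

\section{Examples}

\subsection{Fixed design}

\emph{Bounded designs.} If the design is bounded and satisfies (D), then $\xi_c$ is not normal up to sign. Condition (N) is then necessary and sufficient for both procedures. This includes the pooled two-sample $t$ test, when the group proportions have positive limits.

\emph{Normal scores.} Let $p=1$ and let the limit in (D) be normal. Both procedures are then valid for every full error law, even one without a mean. For the sample mean, in contrast, the bootstrap fails under stable errors of index below two \citep{athreya}.

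\emph{Normality without bootstrap consistency.} Let $g\sim\Nor$ and $\tau^2=2\log2$. Put $\xi=|g|$ if $|g|>\tau$, and $\xi=-|g|$ otherwise. Then $E\xi=0$, $\xi^2=g^2$, and $E\xi^3=E\{\xi(\xi^2-\tau^2)\}>0$. Thus $\xi$ is skewed and normal up to sign. With this design variable and Cauchy errors, $t_n$ is asymptotically standard normal and Algorithm 1 is inconsistent. With absolute values of Cauchy errors, (B) fails and both procedures fail.

\subsection{Random design}

Let $p=r=1$, and let $X$ and $\eps$ have the same symmetric law. The expression in (L) is the probability of $|\zeta|>\delta$ under the product of the tilted laws $nW'^2dP$ and $nX'^2dP$.

Suppose that $P(|\eps|>y)\sim y^{-2}$, as for Student's law with two degrees of freedom. Then (N) holds and $A_n^2\sim n\log n$. Under the tilted law, $\log|\eps|/\log A_n$ is asymptotically uniform on $(0,1)$. Since $\log(\delta A_n^2/\sqrt n)\sim\log A_n$, the expression in (L) tends to the probability that two independent uniform variables have sum above one, which is $1/2$. So the one-sample $t$ statistic of each variable is asymptotically standard normal, while $\sqrt n\,\hat\rho_n$ is not.

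Suppose instead that $E(\eps^2;|\eps|\le y)\sim\log\log y$. The tilted probability of $|\eps|\le A_n^{1/4}$ tends to one. When both variables obey this bound, $|\zeta|\le\sqrt nA_n^{-3/2}\to0$. Hence (L) holds although both variances are infinite.

\section{Theoretical details}

The proofs reduce $t_n$ to a sum of independent copies of $\xi$ with random weights. Put
$$
W_i=a^T\eps_i,\qquad V^2=\sum_iW_i^2,\qquad U=(W_1,\dots,W_n)^T/V,
$$
and write $W$ for a generic $W_i$. Let $\Ut$ be $U$ centered and rescaled to unit length. Statements that are uniform in $a$ are checked along arbitrary sequences $a=a_n$.

Fullness gives $\theta=\sup_{a,y}P(a^T\eps=y)<1$. Indeed, no hyperplane meets all of $r+1$ small balls around affinely independent points of the support. We ignore the event that all $W_i$ are equal, which has probability at most $\theta^{n-1}$. We also have
$$
\inf_aq_a(y)>0,\qquad \lim_{y\to\infty}\sup_aq_a(y)=0,\qquad q_a(y/\lambda)\le\max(1,\lambda^2)q_a(y).
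$$
In particular $\inf_aA_n(a)\to\infty$. Any exchangeable unit vector $u$ with $\sum u_i=0$ satisfies
\begin{equation}\label{exch}
E(uu^T)=(n-1)^{-1}(I_n-n^{-1}\mathbf 1\mathbf 1^T).
\end{equation}

\subsection{Fixed design}

For nonrandom $u$, let $\Psi(u)$ be the law of $\sum u_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$. For random $u$, $E\Psi(u)$ denotes the mixture. We use three standard facts about unit vectors. First, $d_2\{\Psi(u),\Psi(v)\}\le\|u-v\|$. Second, $\Psi(u)\to\Nor$ as $\max|u_i|\to0$, by Lindeberg's theorem. Third, if $E|\xi|^m<\infty$, then the $m$th absolute moment of $\Psi(u)$ is bounded in $u$ and $n$, by Rosenthal's inequality.

\begin{lem}\label{lem:center}
$\sup_a\|U-\Ut\|\to0$ almost surely.
\end{lem}

\begin{proof}
It suffices to show that $\sup_an\bar W^2/V^2\to0$. This supremum equals $1-\min_vf_n(v)$, where $f_n(v)=n^{-1}\sum(1-v^T\eps_i)^2$. By our location convention, $f(v)=Ef_n(v)=1+E(v^T\eps)^2\in[1,\infty]$.

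On a compact set, $\liminf_n\inf f_n\ge\inf f$ almost surely. To see this, truncate the summands at level $K$, apply the uniform strong law, and let $K\to\infty$. The infima of increasing continuous functions on a compact set converge to the infimum of their limit. On the unit sphere $\inf f>1$. Since $f_n$ is convex and $f_n(0)=1$, its minimum is eventually attained in the unit ball. There $\inf f=1$.
\end{proof}

Let $\Proj$ be the projection onto the column space of the design, including the intercept. Put $x_i=c^TS^{-1}(X_i-\bar X)/(c^TS^{-1}c)^{1/2}$, so that $\sum x_i=0$ and $\sum x_i^2=n$. Then $t_n(a,c)=t(\Ut)$, where
$$
t(u)=\Bigl(\frac{n-p-1}{n}\Bigr)^{1/2}\frac{u^Tx}{(1-\|\Proj u\|^2)^{1/2}} .
$$
The next lemma uses the coupling idea of \citet{hajek}.

\begin{lem}\label{lem:couple}
Let $u$ be an exchangeable unit vector with $\sum u_i=0$. Then $\|\Proj u\|\to0$ and $t(u)-u^Tx\to0$ in probability, uniformly in the law of $u$, the design and $c$. Under (D), $d[\Law\{t(u)\},E\Psi(u)]\to0$ uniformly in the law of $u$. The last statement also holds for contrasts $c_n\to c$, with $\Psi$ formed from $\xi_c$.
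\end{lem}

\begin{proof}
By \eqref{exch}, $E\|\Proj u\|^2=p/(n-1)$ and $E(u^Tx)^2=n/(n-1)$. This proves the first assertion.

Take $\xi_1,\dots,\xi_n$ independent of $u$. The empirical laws of the $x_i$ and of the $\xi_i$ both converge in $d_2$ to $\Law(\xi)$, the latter almost surely. An optimal matching $\pi$, chosen independently of $u$, therefore satisfies $n^{-1}\sum(x_{\pi(i)}-\xi_i)^2\to0$. By \eqref{exch}, $\sum u_i(x_{\pi(i)}-\xi_i)\to0$ in probability. By exchangeability, $\sum u_ix_{\pi(i)}$ has the law of $u^Tx$.
\end{proof}

Lemmas~\ref{lem:center} and~\ref{lem:couple} give
\begin{equation}\label{reduce}
\sup_ad[\Law\{t_n(a,c)\},E\Psi(U)]\to0 .
\end{equation}
We now express (N) and (B) through $U$. The first description is a version of a known one \citep{maller93}.

\begin{lem}\label{lem:N}
The following are equivalent:
(i) condition (N);
(ii) $\sup_anP\{|W|>\delta A_n(a)\}\to0$ for every $\delta>0$;
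(iii) $\sup_aE\max_iU_i^2\to0$.
They imply that $\|(W_1',\dots,W_n')^T-U\|\to0$ in probability, uniformly in $a$.
\end{lem}

\begin{proof}
Since $nq_a(\delta A_n)\le\max(1,\delta^{-2})$, (i) implies (ii). Under (ii), $\max|W_i|/A_n\to0$ in probability. Moreover $\sum W_i'^2$ has mean one and variance at most $nEW'^4\to0$. This gives (iii) and the final assertion.

If (i) fails, there are $a_j$, $y_j\to\infty$ and $\delta>0$ with $P(|W|>y_j)\ge\delta q_{a_j}(y_j)$. Take $n=\lfloor1/\{2q_{a_j}(y_j)\}\rfloor$, which tends to infinity. The events
$$
\Bigl\{|W_i|>y_j,\ \sum_{l\ne i}\chi^2(W_l/y_j)<1\Bigr\}\qquad(i=1,\dots,n)
$$
are disjoint. By Markov's inequality their union has probability at least $nP(|W|>y_j)/2\ge\delta/5$ for large $j$. On this union $\max U_i^2\ge1/2$, so (iii) fails.
\end{proof}

Let $\G$ be the space of odd continuous functions that have a finite limit at infinity and are $o(x^2)$ at zero, with norm $\sup|g|/\chi^2$. Let $\G_0$ consist of those $g\in\G$ for which
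$$
\sup_a|Eg(W/y)|/q_a(y)\to0\qquad(y\to\infty).
$$
It is a closed subspace, invariant under dilations. Condition (B) says that $\chi^3\in\G_0$. Put $g_k(x)=\int_0^xs^{k-1}e^{-s^2}ds$.

\begin{lem}\label{lem:dense}
If $\G_0$ contains $\chi^3$, or contains $g_k$ for one odd $k\ge3$, then $\G_0=\G$.
\end{lem}

\begin{proof}
We work on $x>0$. The functions $g\in\G$ with $g'$ continuous and compactly supported in $(0,\infty)$ are dense. Fix one, with $g'$ supported in $(0,R)$, and let $\eta>0$.

Approximate $g'(x)/x^2$ within $\eta$ by a step function supported in $[0,R]$. Multiplying by $x^2$ and integrating gives a linear combination of dilates of $\chi^3$ within $\eta\min(x,R)^3/3$ of $g$.

Next, $g'(x)x^{1-k}e^{x^2}$ is a continuous function of $e^{-x^2}\in[0,1]$. Approximate it within $\eta$ by a polynomial in $e^{-x^2}$. Multiplying by $x^{k-1}e^{-x^2}$ and integrating gives a linear combination of the functions $g_k(\sqrt j\,x)$, $j\ge1$, within $\eta g_k(x)$ of $g$. In both cases the error has norm $O(\eta)$.
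\end{proof}

The following lemma is the main step. It shows that if one odd power sum has vanishing mean along all sample sizes, then so does every product that contains an odd power. The integral representation is the one used by \citet{ggm}. The converse step uses Karamata's polynomial method. Tauberian arguments for sums with self-normalized weights go back to \citet{breiman}.

\begin{lem}\label{lem:B}
The following are equivalent:
\begin{itemize}
\item[(i)] condition (B);
\item[(ii)] $\sup_a|E\sum_iU_i^k|\to0$ for one odd $k\ge3$;
\item[(iii)] whenever $k_1,\dots,k_m\ge3$ are integers and $k_1$ is odd,
$$
\sup_a\Bigl|E\sum_{i_1,\dots,i_m\ \mathrm{distinct}}U_{i_1}^{k_1}\cdots U_{i_m}^{k_m}\Bigr|\to0 .
$$
\end{itemize}
\end{lem}

\begin{proof}
For $z>0$ put
$$
\Lambda(z)=E(1-e^{-z^2W^2}),\qquad \mu_k(z)=E\{(zW)^ke^{-z^2W^2}\},
$$
and define $\bar\mu_k$ with $|W|$ in place of $W$. The function $\Lambda$ is strictly increasing. Also $(1-e^{-1})q_a(1/z)\le\Lambda(z)\le q_a(1/z)$, and $\bar\mu_k\le C_k\Lambda$ for $k\ge2$. With $K=\sum k_l$, the identity $V^{-K}=\{2/\Gamma(K/2)\}\int_0^\infty z^{K-1}e^{-z^2V^2}dz$ shows that the expectation in (iii) equals
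\begin{equation}\label{laplace}
\frac{2\,n!}{\Gamma(K/2)(n-m)!}\int_0^\infty\prod_{l=1}^m\mu_{k_l}(z)\,\{1-\Lambda(z)\}^{n-m}\frac{dz}z .
\end{equation}
The same formula for $\sum|U_i|^k\le1$ gives
\begin{equation}\label{mass}
n\int_0^\infty\bar\mu_k\,(1-\Lambda)^{n-1}\frac{dz}z\le\Gamma(k/2)/2\qquad(k\ge2,\ n\ge1).
\end{equation}
Put $M_k(z)=\int_0^z\mu_k(s)\,ds/s=Eg_k(zW)$, a bounded function.

\emph{(i) implies (iii).} Fix $\eta>0$. By Lemma~\ref{lem:dense} there is $z_0$ such that $|M_{k_1}|\le\eta\Lambda$ and $|\mu_{k_1}|\le\eta\Lambda$ on $(0,z_0]$, for all $a$. Since $\inf_a\Lambda(z_0)>0$, the range $z>z_0$ makes an exponentially small contribution to the integrals below. For $m=1$, integration by parts gives
$$
n\int(1-\Lambda)^{n-1}dM_{k_1}=n(n-1)\int M_{k_1}(1-\Lambda)^{n-2}d\Lambda+o(1),
$$
which is at most $\eta+o(1)$ in absolute value. For $m\ge2$, bound $|\mu_{k_1}|$ by $\eta\Lambda$, keep $\bar\mu_{k_2}$, and bound the other factors by $C\Lambda$. With $n'=\lfloor n/2\rfloor$ and $n$ large,
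$$
(n\Lambda)^{m-1}(1-\Lambda)^{n-m}\le C(1-\Lambda)^{n'-1}.
$$
So \eqref{mass}, at sample size $n'$, bounds \eqref{laplace} by $C\eta+o(1)$ in absolute value.

Clearly (iii) implies (ii).

\emph{(ii) implies (i).} Take any $a_j$ and $z_j\to0$, and set $n=\lfloor1/\Lambda(z_j)\rfloor\to\infty$. Let $\sigma_j$ be the image of the signed measure $n(1-\Lambda)^n\mu_k\,dz/z$ under the map $z\mapsto v=\{1-\Lambda(z)\}^n\in[0,1]$. By \eqref{mass} the $\sigma_j$ have bounded total variation. For each integer $l\ge1$, assumption (ii) at sample size $ln+1$ gives $\int v^{l-1}d\sigma_j\to0$. Hence $\int h\,d\sigma_j\to0$ for every continuous $h$ on $[0,1]$.

For $R>0$ we have $|\mu_k|\le R^{k-2}\mu_2+\bar\mu_{k+1}/R$, and $2\mu_2\,dz/z=d\Lambda$. With \eqref{mass}, this gives
$$
|\sigma_j|(I)\le R^{k-2}|I|+C/R
$$
for every interval $I$. Thus short intervals have uniformly small variation. Since $v_j=\{1-\Lambda(z_j)\}^n\to e^{-1}$, we may smooth the jump in the following integrand and conclude that
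$$
nM_k(z_j)=\int v^{-1}1\{v\ge v_j\}\,d\sigma_j\to0 .
$$
Therefore $M_k(z_j)/\Lambda(z_j)\to0$. This says that $g_k\in\G_0$, and Lemma~\ref{lem:dense} gives (B).
\end{proof}

\begin{lem}\label{lem:tail}
Suppose that, along some sequence of pairs $(n,a)$, $E\Psi(U)\to\Nor$ and $P(\max|U_i|\ge\delta)\ge\delta>0$. Then $\xi$ has moments of all orders.
\end{lem}

\begin{proof}
Given $U$, remove from $\sum U_i\xi_i$ the term with the largest $|U_i|$. The remainder is independent of that term, and lies in $[-2,2]$ with probability at least $3/4$. Hence
$$
P\Bigl(\Bigl|\sum U_i\xi_i\Bigr|\ge\delta y-2\Bigr)\ge\tfrac34\,\delta\,P(|\xi|\ge y).
$$
Letting $n\to\infty$ bounds the tail of $\xi$ by a normal tail.
\end{proof}

When $\xi$ has all moments, put $\eta_k=EH_k(\xi)/k!$, where the Hermite polynomials are defined by $e^{sx-s^2/2}=\sum H_k(x)s^k/k!$. Then $\eta_1=\eta_2=0$. The normal law is determined by its moments. So $\xi$ is normal exactly when $\eta_k=0$ for all $k\ge3$, and normal up to sign exactly when $\eta_k=0$ for all even $k\ge4$. For a unit vector $u$, independence gives the identity of formal power series
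\begin{equation}\label{hermite}
\sum_{m\ge0}\frac{s^m}{m!}\int H_m\,d\Psi(u)=\prod_i\Bigl\{1+\sum_{k\ge3}\eta_k(su_i)^k\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:t}]
By \eqref{reduce}, it suffices to prove that for any $\xi$ with mean zero and variance one,
\begin{equation}\label{core}
\sup_ad\{E\Psi(U),\Nor\}\to0\quad\text{if and only if a), b) or c) holds.}
\end{equation}
Under a), use Lemma~\ref{lem:N} and Lindeberg's theorem. Under b), $\Psi(U)=\Nor$. Under c), only odd $k$ occur in \eqref{hermite}. Lemma~\ref{lem:B} then gives $\int H_m\,dE\Psi(U)\to0$ for all $m\ge1$, and the method of moments applies.

Conversely, assume the convergence in \eqref{core}, and suppose that a) and b) fail. By Lemmas~\ref{lem:N} and~\ref{lem:tail}, $\xi$ has all moments. Uniform integrability gives
\begin{equation}\label{Hzero}
\sup_a\Bigl|\int H_m\,dE\Psi(U)\Bigr|\to0\qquad(m\ge1).
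\end{equation}
Let $k\ge3$ be the least index with $\eta_k\ne0$. By \eqref{hermite} and \eqref{Hzero}, $\sup_a|E\sum U_i^k|\to0$. If $k$ were even, Lemma~\ref{lem:N} would give a). So $k$ is odd, and Lemma~\ref{lem:B} gives (B).

Suppose that some even $m\ge4$ has $\eta_m\ne0$, and take the least one. The coefficient of $s^m$ in \eqref{hermite} is $\eta_m\sum U_i^m$ plus sums, over distinct indices, of products of odd powers. The expectations of the latter vanish uniformly by Lemma~\ref{lem:B}. Now \eqref{Hzero} gives $\sup_aE\sum U_i^m\to0$, which again implies a). So there is no such $m$, and c) holds.
\end{proof}

Two more lemmas are needed for the bootstrap. Let $I_1,\dots,I_n$ be the indices drawn in Algorithm 1, and put $U^\dagger=(U_{I_1},\dots,U_{I_n})^T$. Let $U^*$ be $(a^T\eps_i^*)_i$ centered and scaled to unit length, so that $t_n^*=t(U^*)$. Let $\omega_n$ be the $P^*$-probability that all $a^T\eps_i^*$ are equal. On that event let $U^*$ be an arbitrary unit vector.

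\begin{lem}\label{lem:star}
$\|\Proj U\|+\omega_n\to0$ in probability, uniformly in $a$. Along any sequence of data sets for which this sum tends to zero,
$$
d\{\Law^*(t_n^*),E^*\Psi(U^*)\}\to0,\qquad
\Bigl\|U^*-\frac{U^\dagger}{\|U^\dagger\|}\Bigr\|\,1\{\|U^\dagger\|\ge\delta\}\to0
$$
for every $\delta>0$, the latter in $P^*$-probability. If also $\max|U_i|\to0$, then $E^*\Psi(U^*)\to\Nor$.
\end{lem}

\begin{proof}
Lemmas~\ref{lem:center} and~\ref{lem:couple} give $\|\Proj U\|\to0$. If the values $a^T\hat\eps_i$ coincide on a given set of $n-m$ indices, then the corresponding subvector of the $W_i$ lies in a fixed subspace of dimension at most $p+1$. The probability that this occurs for some such set is at most $n^m\theta^{n-m-p-1}\to0$. Otherwise $\omega_n\le(1-m/n)^{n-1}$. Since $m$ is arbitrary, $\omega_n\to0$ in probability.

The first displayed limit is Lemma~\ref{lem:couple}, applied given the data and given a nonconstant resample. Put $e=U-\Proj U$, which is the vector of residuals $a^T\hat\eps_i$ divided by $V$. Its resample $e^\dagger$ satisfies $E^*\|e^\dagger-U^\dagger\|^2=\|\Proj U\|^2$. Centering changes $e^\dagger$ by a vector whose mean squared norm is at most $1/n$. This proves the second limit. Finally, $\|U^\dagger\|^2$ has mean one and variance at most $\sum U_i^4$. So $\max|U_i|\to0$ implies $\max|U_i^*|\to0$ in $P^*$-probability.
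\end{proof}

\begin{lem}\label{lem:fixed}
Let $L$ be a law under which $|x|$ is distributed as $|\xi|$. Suppose that $L=\lambda\Psi(v)+(1-\lambda)L'$, where $\lambda>0$, $v=\pm(2^{-1/2},2^{-1/2})$, and $L'$ is a weak limit of mixtures of laws $\Psi(u)$ with $\|u\|=1$. Then $\xi$ has moments of all orders.
\end{lem}

\begin{proof}
Let $m\ge3$ and assume inductively that $E|\xi|^{m-1}<\infty$. Define an even function $f$ by $f(0)=f'(0)=0$ and $f''(x)=\min(|x|,K)^{m-2}$. Then $Ef(\xi)<\infty$, and $f(x)/x^2$ is nondecreasing in $|x|$. With constants that do not depend on $K$,
\begin{align*}
|f(s+y)-f(s)-f'(s)y-f(y)|
&=y^2\Bigl|\int_0^1(1-w)\{f''(s+wy)-f''(wy)\}\,dw\Bigr|\\
&\le Cy^2|s|(|s|+|y|)^{m-3}.
\end{align*}
Apply this with $s=\sum_{j<i}u_j\xi_j$ and $y=u_i\xi_i$, take expectations, and sum over $i$. The induction hypothesis gives, for every unit vector $u$,
$$
\int f\,d\Psi(u)\le\sum_iEf(u_i\xi)+C\le Ef(\xi)+C .
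$$
For $u=v$ the last bound improves by $(1-2^{1-m/2})E\{f(\xi);|\xi|\le K\}$, because $f(x)=|x|^m/\{m(m-1)\}$ on $[-K,K]$. Fatou's lemma gives $\int f\,dL'\le Ef(\xi)+C$. Since $\int f\,dL=Ef(\xi)$, we obtain
$$
\lambda(1-2^{1-m/2})E\{f(\xi);|\xi|\le K\}\le C .
$$
Letting $K\to\infty$ shows that $E|\xi|^m<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Sufficiency follows from Theorem~\ref{thm:t} and Lemmas~\ref{lem:N} and~\ref{lem:star}.

For necessity, assume \eqref{cons}, and suppose that (N) fails and $\xi$ is not normal. By Lemma~\ref{lem:N} there is a sequence of pairs $(n,a)$ along which $\max|U_i|$ converges in law to a limit that is not identically zero. Passing to a subsequence, we have $E\Psi(U)\to L$ for some law $L$. By \eqref{cons}, \eqref{reduce} and Lemma~\ref{lem:star},
\begin{equation}\label{select}
d\{E^*\Psi(U^*),L\}+\|\Proj U\|+\omega_n\to0\quad\text{in probability.}
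\end{equation}
From any events with probabilities bounded away from zero, we can therefore \emph{select} data sets along which the left side of \eqref{select} tends to zero.

In each case below we first show that $\xi$ has all moments. Once that is known, let $k\ge3$ be the least index with $\eta_k\ne0$, and put $\gamma=(k!\,\eta_k)^{-1}\int H_k\,dL$. Uniform integrability and \eqref{hermite} then give
\begin{equation}\label{gamma}
E\sum_iU_i^k\to\gamma,\qquad E^*\sum_i(U_i^*)^k\to\gamma,
\end{equation}
the latter along selected data sets. If $L=\Nor$, then $\gamma=0$.

\medskip
\emph{Case 1: the limit law of $\max|U_i|$ gives positive mass to $(0,1)$.}
There is $\delta>0$ such that eventually $P(\delta\le\max U_i^2\le1-\delta)\ge\delta$. We first find a scale at which many errors of one sign can occur.

Put $K=8/\delta^2$ and define $y_0$ by $nq_a(y_0)=K$. The sum $\sum\chi^2(W_i/y_0)$ has mean $K$ and variance at most $K$. Hence $P(V^2\le Ky_0^2/2)\le4/K\le\delta/2$. So with probability at least $\delta/2$, we have $V>2y_0/\delta$ and $\delta\le U_i^2\le1-\delta$ for some $i$. For such an $i$, the number $y=(\delta\sum_{j\ne i}W_j^2)^{1/2}$ satisfies $y\ge y_0$ and $y\le|W_i|\le y/\delta$. For each fixed $i$ this number is independent of $W_i$. A union bound and Fubini's theorem yield a nonrandom $y\ge y_0$ and a sign $s$ with
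$$
nP(y\le sW\le y/\delta)\ge\delta/4,\qquad nq_a(y)\le K .
$$
We may assume that $s$ does not depend on $n$.

Let $D_m$ be the event that exactly $m$ errors satisfy $|W_i|\ge y$, that all of these satisfy $y\le sW_i\le y/\delta$, and that the others have sum of squares at most $4Ky^2$. By Markov's inequality, for fixed $m$ and large $n$,
$$
P(D_m)\ge\frac12\binom nm\Bigl(\frac{\delta}{4n}\Bigr)^m\Bigl(1-\frac Kn\Bigr)^{n}.
$$
This is bounded away from zero, so we may select data sets in $D_m$. Let $J$ be the number of bootstrap draws that fall on the $m$ large errors. Let $R$ be the sum of $W_{I_l}^2/y^2$ over the other draws. Then $J$ is binomial with mean $m$, $P^*(J<m/2)\le e^{-m/8}$, and $E^*R\le4K$.

On $\{J\ge m/2\}$ the norm $\|U^\dagger\|$ is bounded below, and Lemma~\ref{lem:star} gives
\begin{align}
\max_i|U_i^*|&\le\delta^{-1}(2/m)^{1/2}+o_{P^*}(1),\label{small}\\
s^k\sum_i(U_i^*)^k&\ge J(J/\delta^2+R)^{-k/2}-RJ^{-k/2}+o_{P^*}(1)\label{skew}
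\end{align}
for every integer $k\ge3$. By \eqref{small} and Lindeberg's theorem, $d(L,\Nor)$ is bounded by a quantity that tends to zero as $m\to\infty$. Thus $L=\Nor$. Lemma~\ref{lem:tail} gives all moments of $\xi$, and $\gamma=0$.

For large $m$, the event $\{m/2\le J\le2m,\ R\le m\}$ has $P^*$-probability at least $1/2$. Hence \eqref{gamma} and \eqref{skew} give
$$
s^k\gamma\ge\kappa\,m^{1-k/2}-4K(2/m)^{k/2}-e^{-m/8},
$$
where $\kappa>0$ does not depend on $m$. The right side is positive for large $m$, a contradiction.

\medskip
\emph{Case 2: the limit law of $\max|U_i|$ is concentrated on $\{0,1\}$.}
Choose $\delta_n\to0$ such that the events
$$
F_0=\{\max|U_i|\le\delta_n\},\qquad F_s=\{\max_i sU_i\ge1-\delta_n\}\quad(s=\pm1)
$$
have total probability tending to one. Along a subsequence their probabilities converge to $p_0$, $p_+$ and $p_-$, where $p_++p_->0$. Then
$$
L=p_0\Nor+p_+\Law(\xi)+p_-\Law(-\xi).
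$$
Take a sign $s$ with $p_s>0$ and select data sets in $F_s$. The number $J$ of draws that fall on the largest error is asymptotically Poisson, with probabilities $\pi_j=e^{-1}/j!$. By Lemma~\ref{lem:star}, on $\{J=j\}$ with $j\ge1$, the vector $U^*$ is within $o_{P^*}(1)$ of a vector with $j$ entries $s/\sqrt j$ and all other entries zero.

If $p_0>0$, selecting data sets in $F_0$ shows that $L=\Nor$, so $\xi$ has all moments. If $p_0=0$, separating the event $\{J=2\}$ shows that Lemma~\ref{lem:fixed} applies with $\lambda=\pi_2$. Again $\xi$ has all moments.

Put $\nu=\sum_{j\ge1}\pi_jj^{1-k/2}$, so that $e^{-1}<\nu<1-e^{-1}$. On $\{J=0\}$ we use only the bound $|\sum(U_i^*)^k|\le1$. By \eqref{gamma}, $|s^k\gamma-\nu|\le e^{-1}$. Thus
\begin{equation}\label{strict}
0<s^k\gamma<1\quad\text{whenever }p_s>0 .
\end{equation}
If $p_0>0$, then $\gamma=0$, contrary to \eqref{strict}. So $p_0=0$, and the first limit in \eqref{gamma} gives $\gamma=p_++(-1)^kp_-$. For even $k$ this equals one, contrary to \eqref{strict}. For odd $k$, \eqref{strict} allows only one of $p_+$ and $p_-$ to be positive. Then $|\gamma|=1$, which is again a contradiction.
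\end{proof}

\subsection{Random design}

Let $\Zt=\Zt(b)$ be the vector $(b^TX_i)_i$ centered and scaled to unit length. Then $\hat\rho_n=\Ut^T\Zt$. Lemmas~\ref{lem:center} and~\ref{lem:N} apply to $X$ as well as to $\eps$. We call the uniform convergence in Theorem~\ref{thm:random}a) \emph{validity}.

\begin{lem}\label{lem:L}
Condition (L) implies that $X$ and $\eps$ both satisfy (N). If they both satisfy (N), then validity is equivalent to (L).
\end{lem}

\begin{proof}
Since $E(nX'^2)=1$, we have $E(nX'^2;\sqrt n|X'|>1/2)\ge3/4$. By independence,
$$
nE(\zeta^2;|\zeta|>\delta)\ge\tfrac34\,nE(W'^2;|W'|>2\delta).
$$
Lemma~\ref{lem:N} and symmetry give the first assertion.

Now let both vectors satisfy (N), and take any sequence $(a_n,b_n)$. By Lemmas~\ref{lem:center} and~\ref{lem:N}, the vector $(W_i')_i$ is within $o_p(1)$ of the centered unit vector $\Ut$. So $n^{-1/2}\sum W_i'\to0$ in probability. Its variance is at most $1/n$, and hence $\sqrt n\,EW'\to0$. The same holds for $X'$. Put $W^\circ=W'-EW'$, $X^\circ=X'-EX'$ and $\zeta^\circ=\sqrt n\,W^\circ X^\circ$. With probability tending to one, no observation is truncated by $\chi$. Therefore
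$$
\sqrt n\,\hat\rho_n=\{1+o_p(1)\}\Bigl(\sum_i\zeta_i^\circ-n^{-1/2}\sum_iW_i^\circ\sum_iX_i^\circ\Bigr).
$$
The second term in parentheses is $O_p(n^{-1/2})$. The $\zeta_i^\circ$ are i.i.d.\ and centered, with $nE(\zeta^\circ)^2\to1$ and $nE(\zeta-\zeta^\circ)^2\to0$. By the Lindeberg--Feller theorem, $\sum\zeta_i^\circ$ converges in law to $\Nor$ exactly when $nE(\zeta^2;|\zeta|>\delta)\to0$ for all $\delta>0$.
\end{proof}

\begin{lem}\label{lem:loss}
If $E\|X\|^2=\infty$, then validity implies that $\eps$ satisfies (N).
\end{lem}

\begin{proof}
Fix $b$ with $E(b^TX)^2=\infty$. Then $n^{-1}\sum(b^TX_i)^2\to\infty$, and Lemma~\ref{lem:center} gives $\sqrt n\,\Zt_1\to0$ in probability. Take any $a_n$, and let $I$ be an index maximizing $|\Ut_i|$. Since $I$ is independent of the design, $\sqrt n\,\Zt_I\to0$ in probability. So $T=\sqrt n\sum_{i\ne I}\Ut_i\Zt_i$ converges in law to $\Nor$. Fatou's lemma and \eqref{exch} give
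$$
1\le\liminf ET^2\le1-\limsup E\max_i\Ut_i^2 .
$$
Lemmas~\ref{lem:center} and~\ref{lem:N} now give (N).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{Part a).} Suppose first that $X$ has finite variance. Let $b_n\to b$, and let $\xi_i$ be $b^TX_i$ standardized by its population mean and variance. The law of large numbers and Lemma~\ref{lem:center} give
$$
\sqrt n\,\hat\rho_n(a_n,b_n)=\sum_iU_i\xi_i+o_p(1).
$$
By compactness, validity is equivalent to the convergence in \eqref{core} for every $b$. By the Cram\'er--Wold theorem, this means that $\eps$ satisfies (N), or $X$ is normal, or $X$ is normal up to sign and $\eps$ satisfies (B). In the first case Lemma~\ref{lem:L} shows that (L) holds. The same argument applies with $X$ and $\eps$ interchanged.

This proves that (ii) and (iii) are sufficient, and it proves necessity when either vector has finite variance. Lemma~\ref{lem:L} shows that (i) is sufficient. If neither vector has finite variance, validity forces both to satisfy (N), by Lemma~\ref{lem:loss} and symmetry. Lemma~\ref{lem:L} then gives (L).

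\medskip
\emph{Part b), necessity.} Taking $c$ proportional to $Sb$ gives $x=\sqrt n\,\Zt(b)$. By the first assertion of Lemma~\ref{lem:couple}, the conditional convergence implies validity. In view of part a), it remains to exclude the case in which $\eps$ has finite variance and is not normal, while $X$ fails (N).

In that case choose $a$ with $W=a^T\eps$ not normal, and let $\sigma^2$ be its variance. Given the design, $t_n=\sum\Zt_iW_i/\sigma+o_p(1)$. By Lemma~\ref{lem:N} there are $b_n$ and $\delta>0$ such that $P(\max|\Zt_i|\ge\delta)\ge\delta$ along a subsequence. We can thus select nonrandom unit vectors $w$ with $\max|w_i|\ge\delta$ and $\Law(\sum w_iW_i/\sigma)\to\Nor$. Separate the term with the largest weight and pass to a further subsequence. This shows that $\Nor$ is the law of a nonzero multiple of $W$ plus an independent variable. Cram\'er's decomposition theorem makes $W$ normal, a contradiction.

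\medskip
\emph{Part b), sufficiency.} If $\eps$ is normal, the conditional law is Student's with $n-p-1$ degrees of freedom whenever $S$ is invertible. If $X$ is normal, or is normal up to sign with $\eps$ satisfying (B), then (D) holds almost surely. Theorem~\ref{thm:t} applies, and Lemma~\ref{lem:couple} makes the convergence uniform in $c$. Bounded convergence completes these cases.

Finally, assume (L), so that both vectors satisfy (N). For a full law in the generalized normal domain of attraction, there are nonrandom matrices $C_n$ with $C_nSC_n^T\to I_p$ in probability \citep{maller93}. Let $b_1,\dots,b_p$ be the rows of $C_n$, scaled to unit length. The vectors $\Zt(b_l)$ are asymptotically orthonormal. So with probability tending to one, for all $c$ simultaneously,
$$
x=\sqrt n\sum_{l=1}^p\lambda_l\Zt(b_l),\qquad|\lambda_l|\le2 .
$$
As in Lemma~\ref{lem:L}, $\Ut^Tx=\{1+o_p(1)\}\sum x_iW_i^\circ$. The first factor does not involve the design, and the conditional variance of the sum is $nE(W^\circ)^2\to1$.

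Put $\ell(y)=y^2\min(1,|y|)$. Then $\ell(y)\le y^2$ and $\ell(y+z)\le8\{\ell(y)+\ell(z)\}$. Recall that $\Zt(b_l)$ is within $o_p(1)$ of $\{X_i'(b_l)\}_i$, and that $\sqrt n\,EW'\to0$. Writing $E_\eps$ for expectation over the error alone, we obtain
$$
\sup_c\sum_iE_\eps\ell(x_iW^\circ)\le C\sum_{l=1}^p\sum_iE_\eps\ell\{\sqrt n\,X_i'(b_l)W'\}+o_p(1).
$$
The double sum has expectation at most $p\sup_{a,b}nE\ell(\zeta)$, which tends to zero by (L). Lindeberg's theorem, applied given the design, completes the proof.
\end{proof}

\end{document}
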